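# Error Feedback with Fixed-Range Compressors for Federated Learning: Guarantees without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback is the standard remedy for biased gradient compression in federated learning. Its theory assumes that the compressor is contractive or has bounded error. No compressor with a fixed range has either property. This excludes the plain sign, clipping, and every saturating number format, unless the gradients are assumed to fit in the range. We show that neither property is needed. For any nearest-codeword or best-correlation compressor whose codebook surrounds the origin, error feedback finds stationary points of smooth non-convex functions at the rate of SGD. The gradients may be unbounded, the noise may have infinite variance, and the range may be as small as the target accuracy. For sign-like compressors we find the exact condition: error feedback converges if and only if $x\mapsto\langle C(x),x\rangle$ is continuous. With one buffer per worker, the range only has to exceed a constant multiple of the data heterogeneity, and plain signs in both directions give linear speedup. We also prove convergence of the error-feedback variant of Stochastic-Sign SGD as it was implemented, and show that two Byzantine workers can make it diverge.

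## 1 Introduction

Communication is a main cost of federated learning (FL), and a common response is to send only the signs of the gradients. The resulting bias can be removed by error feedback, which stores whatever was not sent and adds it to the next message. The usual analysis shows that this buffer stays small. It requires an $\alpha$-approximate, or *contractive*, compressor, meaning $\|C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$, or else a bound on $\|C(x)-x\|$. Both conditions fail at large $x$ when $C$ has bounded range. Existing guarantees therefore transmit a scale with the signs, or assume that the compressor is not overloaded.

Jin, Huang, He, Dai and Wu [1] met this obstacle in Stochastic-Sign SGD. Their server averages $M$ one-bit votes and applies error feedback with $C(x)=\mathrm{sign}(x)/M$. A parity argument gives $\|C(x)-x\|<\|x\|$ at every reachable $x$, from which they infer that $C$ is contractive. However, the ratio of the two sides tends to one as the buffer grows, so no uniform $\alpha$ exists. The buffer can grow for a long time, since its input can be $M$ times its output. Yet the method works in their experiments.

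In this work we show that it works for a different reason. Suppose that $C=\nabla K$ is scale invariant, as the sign is with $K=\|\cdot\|_1$. For a small learning rate $\eta$, the model $w$ and the rescaled buffer $y=\eta e$ roughly follow $\dot w=-C(y)$ and $\dot y=\nabla F(w)-C(y)$. Hence

$$\frac{d}{d\tau}\big[F(w)+K(y)\big]=-\|C(y)\|^2 .$$

The buffer acts as a momentum with kinetic energy $K$. It may become very large, but the total energy decreases.

This calculation is only motivation, because $K$ is not smooth and noise moves the buffer across its kinks. We replace it by an inequality averaged over sliding windows, which gives sharp rates. We then prove that such a potential is necessary, and extend the analysis to heterogeneous workers with their own buffers.

## 2 Related Works

**Error-Compensated SGD:** Error feedback for gradients goes back to [2], and [3] uses it with a fixed magnitude. Contractive compressors are analyzed in [4, 5, 6] through a virtual iterate. With one buffer, $O(L\Delta\sigma^2/\epsilon^4+L\Delta/(\alpha\epsilon^2))$ rounds suffice [6]. Bounded-error compressors are treated in [7, 8]. Recent work handles locally accurate compressors by dynamic scaling [9] and scaled non-Euclidean steps by contraction [10]. A divergent combination of signs, orthogonalization and error feedback appears in [11].

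**Clipping with Feedback:** U-Clip [12] and DiceSGD [13] feed back the clipping error and are analyzed under bounded gradients. Clip21 and its successors [14, 15] avoid that assumption with a different mechanism, which clips the difference from a tracked gradient estimate. To our knowledge, no earlier result covers the original mechanism with a fixed finite codebook and unbounded gradients.

**Energy Methods:** Lyapunov functions of the form $F+K$ are used for momentum methods in [16, 17]. Comparing the input of a monotone nonlinearity with its own past is the idea behind Zames–Falb multipliers [18], whose vector version requires a gradient field [19]. We also use the chain rule for conservative fields [20], the drift argument for max-weight scheduling [21], and the construction of hard functions by interpolating a trajectory [22].

**Our Contributions.**

1. We prove that error feedback converges at the rate of SGD for every greedy fixed-range compressor, with no bound on the gradients (Theorem 1).
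2. We characterize the sign-like compressors for which it converges (Theorem 2).
3. We close the gap in [1] and exhibit an attack on the implemented algorithm (Corollary 2 and Theorem 3).
4. We prove linear speedup for worker-side buffers on heterogeneous data, with no error floor (Theorem 4).

## 3 Problem Formulation

There are $M$ workers, and the goal is to find a stationary point of $F=\frac1M\sum_m f_m$ on $\mathbb R^d$. Norms are Euclidean unless marked, and $\mathrm{sign}(0)=1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. We begin with one buffer, held by the server, which receives a gradient estimate $g_t$ in round $t$.

**Algorithm 1** (Error feedback). Start with $e_0=0$. In round $t$, set

$$x_t=e_t+g_t,\qquad u_t=C(x_t),\qquad e_{t+1}=x_t-u_t,\qquad w_{t+1}=w_t-\eta u_t .$$

**Assumption 1** (Lower bound). $F(w_0)-\inf F\le\Delta$.

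**Assumption 2** (Smoothness). $\nabla F$ is $L$-Lipschitz.

These imply $\|\nabla F(w_0)\|^2\le2L\Delta$. Let $\mathcal F_t$ denote the history before round $t$.

**Assumption 3** (Noise and bias). We have $g_t=\nabla F(w_t)+\xi_t+\beta_t$, where $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|^p\mid\mathcal F_t]\le\sigma^p$ for some $p\in(1,2]$. The bias satisfies $\|\beta_t\|\le\zeta$ and may be chosen by an adversary who sees $\xi_t$.

## 4 Algorithms and Convergence Analysis

The proofs of all theorems are in the supplementary material.

### 4.1 Greedy Compressors

**Definition 1.** Let $\mathcal Q$ be a compact codebook in the ball of radius $R$, whose convex hull contains the ball of radius $r>0$. Both balls are centered at the origin. Let $\psi:\mathcal Q\to[0,R^2]$ be continuous. A measurable map $C$ is an *$(r,R)$-greedy compressor* if $C(x)$ attains the maximum in

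$$K(x)=\max_{c\in\mathcal Q}\{\langle c,x\rangle-\psi(c)\}.$$

We write $\kappa=R/r$. The definition gives the only facts that we use:

$$K(x)-K(y)\le\langle C(x),x-y\rangle,\qquad r\|x\|-R^2\le K(x)\le\langle C(x),x\rangle,\qquad\|C(x)\|\le R.\tag{1}$$

There are three natural choices of $\psi$.

- With $\psi=0$ we get $\gamma\,\mathrm{sign}(x)$, for which $r=\gamma$ and $\kappa=\sqrt d$. We also get normalization, the signs of the Top-$k$ entries, and the matrix sign.
- With $\psi(c)=\|c\|^2/2$ we get rounding to the nearest codeword. This includes saturating number formats, and norm clipping, for which $\kappa=1$.
- With $\psi(c)=\|c\|^2$ we get the fixed-threshold ternary rule of [3].

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions 1–3 hold, $C$ is $(r,R)$-greedy, and $1/T\le\eta L\le c_0$. Then Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E\min\{\|\nabla F(w_t)\|,r\}^2\lesssim\frac{\Delta}{\eta T}+\eta LR^2+\sigma^pR^{2-p}(\eta L)^{p-1}+\zeta^2 .$$

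For $p=2$ and $\zeta=0$, the right side is the usual bound for SGD with variance $\sigma^2+R^2$. No relation is required between the range and the size of the gradients or the noise. The truncation at $r$ does not affect the search for a point with gradient below $r$. Markov's inequality gives the following.

**Corollary 1.** Let $\zeta=0$ and $\epsilon^2\le L\Delta$, and scale the compressor so that $r=\epsilon$. Put

$$N=\kappa^2+\kappa^{\frac{2-p}{p-1}}(\sigma/\epsilon)^{\frac p{p-1}} .$$

Take $\eta\asymp1/(LN)$ and $T\asymp NL\Delta/\epsilon^2$, with suitable constants depending only on $p$. Then a uniformly random iterate has $\|\nabla F\|<\epsilon$ with probability at least $0.9$.

**Remark 1.** For $p=2$ this is $T=O(L\Delta\sigma^2/\epsilon^4+\kappa^2L\Delta/\epsilon^2)$. For the sign, it equals the guarantee of [6] for the *scaled* sign, which has $\alpha=1/d$. For $\kappa=O(1)$, it matches the dimension-free lower bounds for uncompressed methods, both for $p=2$ [23] and for $p<2$ [24, 25].

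### 4.2 Which Compressors Converge

Theorem 1 replaces contraction by the existence of a potential. One might hope that positive correlation between $C(x)$ and $x$ would be enough. The next result shows that it is not.

**Definition 2.** A compressor $C$ is *sign-like* if:

- it takes finitely many values, of norm at most $R$;
- $C(\lambda x)=C(x)$ for all $\lambda>0$;
- each cell $\{x\ne0:C(x)=c\}$ lies in the closure of its interior;
- $\langle C(x),x\rangle\ge r\|x\|$ for some $r>0$.

**Theorem 2.** Let $C$ be sign-like, put $K(x)=\langle C(x),x\rangle$, and run Algorithm 1 with exact gradients.

(a) Suppose $K$ is continuous. For all $L,\Delta>0$ and $0<\epsilon\le r$, there is $\eta_0>0$ such that the following holds. For every $\eta\le\eta_0$ and every $F$ satisfying Assumptions 1 and 2, some $t\le2\Delta/(\eta\epsilon^2)$ has $\|\nabla F(w_t)\|\le\epsilon$.

(b) Suppose $K$ is not continuous. There is $\Delta_0$, depending only on $C$, such that the following holds. For every $L>0$ and every $\eta\le1/L$, some $F$ satisfying Assumptions 1 and 2 with $\Delta=\Delta_0/L$ has

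$$\|\nabla F(w_t)\|\ge R\ \text{ for all }t,\qquad F(w_t)\to+\infty .$$

**Remark 2.** Every sign-like compressor becomes contractive when multiplied by the scale $K(x)/\|C(x)\|^2$. The classical theory therefore cannot see this distinction. For example, sending the signs of the $k$ largest entries converges. Sending the signs of the entries with $|x_i|\ge\|x\|_\infty/2$ can diverge for $d\ge2$, however small the learning rate.

## 5 Byzantine Resilience

We return to the algorithm of [1]. Assume $\|\nabla f_m\|_\infty\le b$. Each normal worker sends independent signs with mean $\nabla f_m(w_t)/b$, and $B$ Byzantine workers send arbitrary signs. Measured in votes, the server computes

$$x_t=e_t+(\text{sum of all votes}),\quad v_t=\mathrm{sign}(x_t),\quad e_{t+1}=x_t-kv_t,\quad w_{t+1}=w_t-\mu v_t.\tag{2}$$

The implemented compressor corresponds to $k=1$.

Multiplying the votes and the buffer by $b/M$ turns (2) into Algorithm 1 with $C=\frac{kb}M\mathrm{sign}$ and $\eta=\frac{\mu M}{kb}$. Assumption 3 holds with $p=2$, $\sigma^2=db^2/M$ and $\zeta=\sqrt d\,bB/M$.

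**Corollary 2.** Suppose Assumptions 1 and 2 hold. Let $V=\frac{db^2}M(1+\frac{k^2}M)$ and $\eta=\sqrt{\Delta/(LVT)}$. For all sufficiently large $T$,

$$\frac1T\sum_{t<T}\mathbb E\min\Big\{\|\nabla F(w_t)\|,\frac{kb}M\Big\}^2\lesssim\sqrt{\frac{L\Delta V}T}+\frac{db^2B^2}{M^2}.$$

**Remark 3.** For $k=1$ and $B=0$, the bound is $O(b\sqrt{L\Delta d/(MT)})$. Since $\|\nabla F\|\le b\sqrt d$, removing the truncation costs at most a factor $dM^2$. This establishes the $T^{-1/2}$ rate stated in [1] for the compressor used there.

For $B>0$, the corollary is informative only when $k$ is large compared with $B\sqrt d$. Some condition of this kind is necessary.

**Theorem 3.** Suppose Assumption 2 holds, $B>k$ and $\mu<2b(B-k)/(LM)$. Let every Byzantine worker repeat the server's previous broadcast. Then, for every such objective, $\limsup_t\|w_t\|/t>0$ almost surely.

Thus two attackers defeat $k=1$ at all small learning rates, however many normal workers there are. They need no access to the data.

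## 6 Extending to Worker-Side Error Feedback

Stochastic signs require $b$ to exceed every gradient entry, and [1] leaves the selection of $b$ open. We show that with a buffer at each worker, the range only needs to cover the differences between workers.

**Algorithm 2** (Worker-side error feedback). All buffers start at zero.

- **On worker $m$:** send $u_{m,t}=C(e_{m,t}+g_{m,t})$ and set $e_{m,t+1}=e_{m,t}+g_{m,t}-u_{m,t}$.
- **On the server:** form $\bar u_t=\frac1M\sum_mu_{m,t}$ and broadcast $v_t=\bar u_t$. If $C=\gamma\,\mathrm{sign}$, the server may instead use $v_t=C(\tilde e_t+\bar u_t)$. Set $\tilde e_{t+1}=\tilde e_t+\bar u_t-v_t$.
- **Update:** $w_{t+1}=w_t-\eta v_t$.

**Assumption 4** (Heterogeneity and light tails). We have $\|\nabla f_m-\nabla F\|\le\zeta$ everywhere. Given $\mathcal F_t$, the errors $\xi_{m,t}=g_{m,t}-\nabla f_m(w_t)$ are independent, have mean zero, and satisfy $\mathbb E\exp(\|\xi_{m,t}\|^2/\sigma^2)\le\mathrm e$.

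**Theorem 4.** There is an absolute constant $\nu>0$ with the following property. Suppose Assumptions 1, 2 and 4 hold and $C$ is $(r,R)$-greedy. Put

$$n=\big\lceil\nu^{-3}\kappa^2\big(1+\sigma^2\log(\mathrm eMT)/r^2\big)\big\rceil .$$

If $\zeta\le\nu r$ and $\eta L\le\nu/(n\kappa^3)$, then with probability at least $0.9$, Algorithm 2 satisfies

$$\frac1T\sum_{t<T}\min\{\|\nabla F(w_t)\|,r\}^2\lesssim\frac\Delta{\eta T}+\frac{\eta L\sigma^2}M+(\eta Lnr)^2+\frac{nR^2}T .$$

**Remark 4.** Take $\eta=\sqrt{M\Delta/(L\sigma^2T)}$ and let $T$ grow. The bound is $O(\sigma\sqrt{L\Delta/(MT)})$ plus terms that decay like $\log^2T/T$. The leading term is that of uncompressed parallel SGD, and it does not depend on the codebook.

**Remark 5.** For $C=\gamma\,\mathrm{sign}$, the condition $\zeta\le\nu\gamma$ is necessary up to the constant. Let $\zeta>\gamma$ and $f_{1,2}(w)=\frac12\|w\|^2\pm\zeta w^{(1)}$, and start the first coordinate at $(\zeta-\gamma)/2$. With exact gradients, the two workers always send opposite signs there. With $v_t=\bar u_t$, that coordinate never moves.

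## 7 Conclusion

Error feedback converges with fixed-range compressors because it dissipates an energy, even when its buffer is large. This gives the rate of SGD for greedy compressors, an exact criterion for sign-like ones, and linear speedup on heterogeneous data. The constants are not optimized. Privacy and Byzantine guarantees for worker-side buffers are not addressed here.

---

# Supplementary Material

## A Proofs

### A.1 Two Inequalities for a Window

The following lemma is deterministic. Part (a) bounds the net output over a window by a drop in energy. Part (b) shows that a small net output forces a small gradient.

**Lemma 1.** Let $C$ be $(r,R)$-greedy and $n\ge2$. Suppose that for $0\le j<n$,

$$x_j=x_0+jh+Y_j+J_j,\qquad u_j=C(x_j),\qquad Y_{j+1}=Y_j+a_j-u_j,$$

where $Y_0=J_0=0$. Put $U_k=\sum_{j<k}u_j$ and

$$Z_k=\sum_{j<k}\Big(\langle Y_j,a_j\rangle+\tfrac12\|a_j-u_j\|^2+2R\|J_j\|\Big).$$

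(a) For every $k\le n$,

$$\tfrac12\|Y_k\|^2\le\sum_{j<k}\big[K(x_0)-K(x_j)+j\langle h,u_j\rangle\big]+Z_k .$$

(b) We have

$$n^2\min\Big\{\|h\|+\frac{\|x_0\|}n,\,r\Big\}^2\lesssim\|U_n\|^2+\frac1n\sum_{j<n}\big(\|U_j\|^2+\|Y_j\|^2\big)+(Z_n)_++nR^2 .$$

*Proof.* Expanding $\|Y_{j+1}\|^2$ and summing gives

$$\sum_{j<k}\big(\langle u_j,Y_j\rangle+2R\|J_j\|\big)=Z_k-\tfrac12\|Y_k\|^2.\tag{3}$$

By (1), $K(x_j)-K(x_0)\le\langle u_j,jh+Y_j+J_j\rangle$. Summing and using (3) proves (a).

For (b), put $\ell_j=x_0+jh$ and $\ell=\max\{\|\ell_0\|,\|\ell_{n-1}\|\}$. Then $\|h\|\le2\ell/(n-1)\le4\ell/n$. At $i$ steps from the larger endpoint, the norm of $\ell_j$ is at least $(1-\frac{2i}{n-1})_+\,\ell$. Hence $\sum_{j<n}\|\ell_j\|\ge n\ell/4$. Summation by parts gives

$$\sum_{j<n}\langle u_j,\ell_j\rangle=\langle U_n,\ell_{n-1}\rangle-\sum_{j<n}\langle U_j,h\rangle\le W\ell,\qquad W=\|U_n\|+\frac4n\sum_{j<n}\|U_j\| .$$

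Since $r\|x_j\|\le\langle u_j,x_j\rangle+R^2$,

$$r\|\ell_j\|\le\langle u_j,\ell_j\rangle+\langle u_j,Y_j\rangle+2R\|J_j\|+r\|Y_j\|+R^2 .$$

Summing and using (3),

$$(rn/4-W)\,\ell\le(Z_n)_++nR^2+r\sum_{j<n}\|Y_j\| .$$

If $W\ge rn/8$, then $n^2r^2\le64W^2$, and (b) follows from Cauchy–Schwarz. Otherwise,

$$\|h\|+\frac{\|x_0\|}n\le\frac{5\ell}n\le\frac{40}{n^2}\Big(\frac{(Z_n)_++nR^2}r+\sum_{j<n}\|Y_j\|\Big).$$

Now apply $\min\{P+Q,r\}^2\le2rP+2Q^2$, valid for $P,Q\ge0$, and Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 1

Let $c_0\le1/4$, $n=\lfloor2c_0/(\eta L)\rfloor$ and $\lambda=n\eta L$. Then $2\le n\le T$ and $c_0\le\lambda\le2c_0$. Implied constants do not depend on $c_0$ until we fix it. Write $h_t=\nabla F(w_t)$ and

$$V=R^2+\sigma^p(nR)^{2-p},\qquad\Theta=\Delta/\eta+TV/n+T\zeta^2 .$$

It suffices to show $\sum_{t<T}\mathbb E\min\{\|h_t\|,r\}^2\lesssim\Theta$.

**Step 1: the windows.** Continue the algorithm from time $T$ with exact gradients. For $t<0$, set $w_t=w_0$, $x_t=u_t=\xi_t=0$ and $\beta_t=-h_0$. Then for all integers $t$,

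$$x_{t+1}=x_t-u_t+h_{t+1}+\beta_{t+1}+\xi_{t+1},\qquad w_{t+1}=w_t-\eta u_t .$$

Let $\xi_t'$ be $\xi_t\mathbf 1\{\|\xi_t\|\le nR\}$ minus its conditional mean, and let $\xi_t''=\xi_t-\xi_t'$. Assumption 3 gives

$$\mathbb E[\|\xi_t'\|^2\mid\mathcal F_t]\le V,\qquad\mathbb E\|\xi_t''\|\le2\sigma^p(nR)^{1-p}\le\frac{2V}{nR}.$$

For each $s=-n,\dots,T-1$, consider the window starting at $x_s$, with

$$h=h_s,\qquad a_j=\alpha_j+\xi'_{s+j+1},\qquad\alpha_j=h_{s+j+1}-h_s+\beta_{s+j+1},\qquad J_j=\sum_{i=1}^j\xi''_{s+i}.$$

Lemma 1(a) also applies when $s<0$. Indeed, the convexity inequality in its proof reads $0\le0$ whenever $s+j<0$.

For a window quantity $X$, put $[X]=(\sum_s\mathbb E\|X\|^2)^{1/2}$. Define

$$\mathsf Y=\max_{k\le n}[Y_k],\qquad\mathsf U=\max_{k\le n}[U_k].$$

Both are finite, and there are at most $2T$ windows.

**Step 2: the error terms.** Smoothness gives $\|h_{s+j+1}-h_s\|\le\eta L\|U_{j+1}\|$. Also,

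$$\sum_s\|\beta_{s+j+1}\|^2\le2T\zeta^2+2nL\Delta\le2\Theta .$$

Thus $[\alpha_j]\le\eta L\mathsf U+\sqrt{2\Theta}$. We have $U_k=\sum_{j<k}a_j-Y_k$, and the $\xi'_t$ are martingale differences, so

$$\mathsf U\le\mathsf Y+\lambda\mathsf U+n\sqrt{2\Theta}+\sqrt{2TnV}.$$

Since $\lambda\le1/2$ and $TnV\le n^2\Theta$,

$$\mathsf U\le2\mathsf Y+6n\sqrt\Theta.\tag{4}$$

The vector $Y_j$ is $\mathcal F_{s+j+1}$-measurable. Therefore

$$\sum_s\mathbb E\Big|\sum_{j<k}\langle Y_j,\xi'_{s+j+1}\rangle\Big|\le\sum_s\Big(V\sum_{j<k}\mathbb E\|Y_j\|^2\Big)^{1/2}\le\sqrt{2TnV}\,\mathsf Y .$$

The remaining parts of $\sum_s\mathbb E|Z_k|$ are bounded as follows.

- The terms $\langle Y_j,\alpha_j\rangle$ contribute at most $n\mathsf Y\max_j[\alpha_j]$.
- The squares contribute $O(n\max_j[\alpha_j]^2+TnV)$.
- The terms $2R\|J_j\|$ contribute $O(TnV)$.

Together with (4), these give

$$\sum_s\mathbb E|Z_k|\lesssim\lambda\mathsf Y^2+n\sqrt\Theta\,\mathsf Y+n^2\Theta.\tag{5}$$

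**Step 3: the energy telescopes.** Since $K(0)\le0$ and $K\ge-R^2$, for $j<n$ we have

$$\sum_s\big(K(x_s)-K(x_{s+j})\big)=jK(0)-\sum_{t=T}^{T+j-1}K(x_t)\le nR^2\le n\Theta .$$

Next, $w_{s+i}=w_s-\eta U_i$. Expanding $F$ around $w_s$ gives

$$\sum_{j<k}j\langle h_s,u_{s+j}\rangle=\sum_{i=1}^{k-1}\langle h_s,U_k-U_i\rangle\le\sum_{i=1}^{k-1}\Big[\frac{F(w_{s+i})-F(w_{s+k})}\eta+\frac{\eta L}2\big(\|U_i\|^2+\|U_k\|^2\big)\Big].$$

The sum of $F(w_{s+i})-F(w_{s+k})$ over $s$ telescopes to at most $n\Delta$, because the surviving positive terms have negative time indices. So the last display sums in expectation to at most $n^2\Delta/\eta+\lambda\mathsf U^2$.

Sum Lemma 1(a) over $s$, take expectations, and maximize over $k$. By (4) and (5),

$$\mathsf Y^2\lesssim\lambda\mathsf Y^2+n\sqrt\Theta\,\mathsf Y+n^2\Theta .$$

Fix $c_0$ small enough to absorb the first term. Then $\mathsf Y^2\lesssim n^2\Theta$. By (4) and (5), the same bound holds for $\mathsf U^2$ and $\sum_s\mathbb E|Z_n|$.

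**Step 4: the gradients.** Sum Lemma 1(b) over $0\le s<T$ and take expectations. This gives

$$n^2\sum_{s=0}^{T-1}\mathbb E\min\{\|h_s\|,r\}^2\lesssim\mathsf U^2+\mathsf Y^2+\sum_s\mathbb E|Z_n|+TnR^2\lesssim n^2\Theta .\qquad∎$$

### A.3 Proof of Theorem 2

**Part (a).** Let $\mathcal A(y)$ be the set of codewords $c$ with $\langle c,y\rangle=K(y)$. Since $K$ is continuous and the codebook is finite, $C(z)\in\mathcal A(y)$ for all $z$ near $y$. For these $z$ we have $|K(z)-K(y)|\le R\|z-y\|$. Hence $K$ is $R$-Lipschitz.

Suppose the claim fails along $\eta_i\to0$ and functions $F_i$. Normalize $w_0=0$ and $F_i(0)=0$, and put $S=2\Delta/\epsilon^2$. Interpolate $w_t$ and $\eta_ie_t$ linearly in the time $\tau=\eta_it$. These curves are uniformly Lipschitz on $[0,S]$, because $\|u_t\|\le R$ and $\|\nabla F_i(0)\|^2\le2L\Delta$.

By Arzelà–Ascoli, along a subsequence $F_i\to F$ locally in $C^1$, and the curves converge uniformly to Lipschitz curves $w$ and $y$. The limits satisfy $F\ge-\Delta$, $y(0)=0$ and $\|\nabla F(w(\tau))\|\ge\epsilon$. With $v=-\dot w$, almost everywhere

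$$\dot y=\nabla F(w)-v,\qquad v\in\operatorname{conv}\mathcal A(y).$$

The inclusion holds because, for large $i$, all outputs at times near $\tau$ lie in $\mathcal A(y(\tau))$.

For each codeword $c$, the Lipschitz function $K(y(\tau))-\langle c,y(\tau)\rangle$ has zero derivative almost everywhere on its zero set. Taking convex combinations gives $\frac d{d\tau}K(y)=\langle v,\dot y\rangle$ almost everywhere. Hence

$$\frac d{d\tau}\big[F(w)+K(y)\big]=-\|v\|^2 .$$

Where $y\ne0$, we have $\langle v,y\rangle=K(y)\ge r\|y\|$, so $\|v\|\ge r\ge\epsilon$. Almost everywhere on $\{y=0\}$ we have $\dot y=0$, so $\|v\|=\|\nabla F(w)\|\ge\epsilon$. The energy therefore falls by at least $S\epsilon^2=2\Delta$. But it starts at $0$ and is at least $-\Delta$, a contradiction.

**Part (b).** By the scaling $F\mapsto F(L\,\cdot)/L$, we may take $L=1$ and $\eta\le1$. We first choose the gradients and then find the function. We use Wells' extension theorem in the explicit form of [26].

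> Suppose that the triples $(w_t,F_t,g_t)$ satisfy, for all $s$ and $t$,
> $$F_t\le F_s+\tfrac12\langle g_s+g_t,w_t-w_s\rangle+\tfrac14\|w_t-w_s\|^2-\tfrac14\|g_t-g_s\|^2.\tag{6}$$
> Let $\phi(w)=\inf_t\{F_t+\langle g_t,w-w_t\rangle+\frac12\|w-w_t\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then $F=\operatorname{conv}(\phi+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$ has a 1-Lipschitz gradient, $F(w_t)=F_t$ and $\nabla F(w_t)=g_t$.

The function $\inf\phi+\frac12\|\cdot\|^2$ is a convex minorant of $\phi+\frac12\|\cdot\|^2$. So this extension also satisfies

$$F\ge\inf\phi=\inf_t\big(F_t-\tfrac12\|g_t\|^2\big).\tag{7}$$

*The loop.* The function $K$ is continuous at $0$, so it is discontinuous at some unit vector $z$. This forces $d\ge2$. There are then codewords $c,c'$ whose cells have $z$ in their closures and which satisfy $\delta=\langle c'-c,z\rangle>0$. For a small $\rho>0$, choose interior points $a,a'$ of these two cells within distance $\rho$ of $z$.

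Let $\Gamma$ be a unit-speed curve with Lipschitz derivative that goes straight from $0$ to $a$ and then repeats this lap:

1. go straight from $a$ to $2a$;
2. follow an arc to $2a'$;
3. go straight from $2a'$ to $a'$;
4. follow an arc back to $a$.

By turning on very small circles, each arc can be given length at most $5\rho$. For small $\rho$, a lap has length at most $3$.

*The gradients.* We choose constants in this order, independently of $\eta$: $\rho$ small, $G\ge3R$ large, $\theta\le1$ small, and $\lambda$ large. Put $\Gamma_t=\lambda\Gamma(G\eta t/\lambda)$ and $y_t=\Gamma_t-\eta e_t$. Feed Algorithm 1 with

$$g_t=(\Gamma_{t+1}-\Gamma_t)/\eta+\theta y_t .$$

Then $y_{t+1}=(1-\eta\theta)y_t+\eta u_t$, and so

$$\|y_t\|\le R\min\{\eta t,1/\theta\},\qquad\eta x_t=\Gamma_{t+1}-(1-\eta\theta)y_t.\tag{8}$$

For large $\lambda$ we have $G-2R\le\|g_t\|\le G+R$, so $\|g_t\|\ge R$. Moreover,

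$$\|g_{t+1}-g_t\|\le\eta L',\qquad L'=G^2\,\mathrm{Lip}(\Gamma')/\lambda+2\theta R .$$

By (8), the direction of $x_t$ is within $O(\rho+R/G+R/(\theta\lambda))$ of $z$. We make this distance at most $r/(2R)$. Then $\langle u_t,z\rangle\ge r/2$, and hence

$$\|w_t-w_s\|\ge\eta r|t-s|/2 .$$

*The values.* Put $F_t=-\eta\sum_{i<t}\langle g_i,u_i\rangle$. For all $s$ and $t$,

$$\big|F_t-F_s-\tfrac12\langle g_s+g_t,w_t-w_s\rangle\big|\le\eta^2L'R\,(t-s)^2,\qquad\|g_t-g_s\|\le\eta L'|t-s| .$$

Thus (6) holds once $L'R+L'^2/4\le r^2/16$, which our choice of $\theta$ and $\lambda$ ensures.

It remains to see that $F_t$ grows. Let $u(\tau)=u_i$ on the arclength interval traversed in round $i$. Since $\theta\|y_i\|\le R$,

$$F_t\ge-\lambda\int_0^{G\eta t/\lambda}\big(\langle\Gamma'(\tau),u(\tau)\rangle+R^2/G\big)\,d\tau .$$

By (8), $u(\tau)$ is the value of $C$ at a point within $(G+R/\theta)/\lambda$ of $\Gamma(\tau)$. The two straight parts of a lap are compact subsets of the interiors of their cells. For large $\lambda$, therefore, $u=c$ on the first and $u=c'$ on the second. Each lap adds at least

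$$\lambda\big(\langle c',a'\rangle-\langle c,a\rangle-10R\rho-3R^2/G\big)\ge\lambda\delta/2$$

to the lower bound. The initial segment and an unfinished lap cost $O(\lambda R)$. So $F_t\to\infty$ and $\inf_tF_t\ge-O(\lambda R)$.

By (7), the extension satisfies Assumption 1 with $\Delta_0=O(\lambda R+G^2)$. By induction, Algorithm 1 run on it reproduces the sequence $w_t$. ∎

### A.4 Proof of Theorem 3

Let $S_t$ be the sum of the normal votes, so that $\mathbb E[S_t\mid\mathcal F_t]=M\nabla F(w_t)/b$. Under the attack, $x_t=x_{t-1}+(B-k)v_{t-1}+S_t$ for $t\ge1$. Hence

$$\|x_t\|_1\ge\langle v_{t-1},x_t\rangle=\|x_{t-1}\|_1+(B-k)d+\langle v_{t-1},S_t\rangle .$$

By smoothness,

$$F(w_t)\ge F(w_{t-1})-\mu\langle\nabla F(w_t),v_{t-1}\rangle-L\mu^2d/2 .$$

Put $H_t=F(w_t)+\frac{\mu b}M\|x_t\|_1$. Combining the two inequalities,

$$H_t-H_{t-1}\ge\mu d\Big(\frac{b(B-k)}M-\frac{L\mu}2\Big)+\frac{\mu b}M\big\langle v_{t-1},S_t-\mathbb E[S_t\mid\mathcal F_t]\big\rangle .$$

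The first term is a positive constant, and the second is a bounded martingale difference. So $\liminf_tH_t/t>0$ almost surely.

Suppose that $\|w_t\|=o(t)$ on such a path. Then $F(w_t)=o(t)$, because the gradient is bounded. So for some $c>0$ and all large $t$, some coordinate of $x_t$ has magnitude at least $ct$. This coordinate changes by at most $M+B$ per round, so it keeps its sign for $c't$ rounds, for some $c'>0$. During those rounds the model moves by at least $\mu c't$. This contradicts $\|w_t\|=o(t)$. ∎

### A.5 Proof of Theorem 4

We split the time of each worker into normal and overloaded periods. Normal periods are handled by a virtual iterate. Lemma 1 shows that each overloaded period contributes net descent. Throughout, $\nu\le1/100$, and implied constants do not depend on $\nu$.

**Lemma 2.** Let $\nu$ be small enough and $n\ge\kappa^2/\nu$. Consider one buffer with $e_0=0$ and inputs $g_t=h_t+\beta_t+\xi_t$ for $t<T$. Suppose that

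$$\|h_{t+1}-h_t\|\le\frac{\nu r}{n\kappa^2},\qquad\|\beta_t\|\le\nu r,$$

and that every sum of at most $n$ consecutive $\xi_t$ has norm at most $\nu nr/\kappa$. Set $I_{-1}=0$, and for $0\le t\le T$ define

$$I_t=\begin{cases}1&\text{if }\|h_t\|>r/2,\\0&\text{if }\|h_t\|\le r/4\text{ and }\|e_t\|\le nr,\\I_{t-1}&\text{otherwise.}\end{cases}$$

(a) If $t<T$ and $I_t=0$, then $\|e_t\|$ and $\|e_{t+1}\|$ are at most $2nr$.

(b) There is an absolute $c_1>0$ such that every maximal run $[t_0,t_0+\Lambda)\subseteq[0,T)$ with $I_t=1$ satisfies

$$\mathcal W:=\sum_{t=t_0}^{t_0+\Lambda-1}\langle h_t,u_t\rangle\ge c_1r^2\Lambda-O\big(nR(R+\|h_{t_0}\|)\big).$$

*Proof.* Note that $R^2\le\nu nr^2$.

(a) The run of zeros begins at a time $s$ with $\|e_s\|\le nr$. Cut time from $s$ into blocks of length $n$, padding the noise with zeros. Let $\tilde\xi_t$ be the average noise in the block of $t$, and put $N_t=\sum_{s\le i<t}(\xi_i-\tilde\xi_i)$. Then $\|\tilde\xi_t\|\le\nu r$ and $\|N_t\|\le2\nu nr/\kappa$.

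Put $y_t=e_t-N_t$ and $q_t=h_t+\beta_t+\tilde\xi_t$. During the run, $\|q_t\|\le3r/4$ and

$$y_{t+1}=y_t+q_t-u_t,\qquad x_t=y_t+q_t+N_{t+1}.$$

By (1), $\langle u_t,y_t\rangle\ge r\|y_t\|-R^2-2R\|q_t+N_{t+1}\|$. Therefore

$$\|y_{t+1}\|^2\le\|y_t\|^2-\tfrac r2\|y_t\|+18\nu nr^2 .$$

So $\|y_t\|$ can increase only when it is below $36\nu nr$, and then by at most $2R\le2\nu nr$. It thus stays at most $nr$, which proves (a).

(b) Put $\Theta=nR(R+\|h_{t_0}\|)+\nu r^2\Lambda$. The maximum $H$ of $\|h_t\|$ on the run satisfies $nR(R+H)\le\Theta$. If $\Lambda\le n$, then $|\mathcal W|\le nRH$ and $r^2\Lambda\le nR^2$, and the claim follows.

Otherwise, apply Lemma 1 to the windows starting at $s\in[t_0,t_0+\Lambda-n)$, with

$$h=h_s,\qquad a_j=h_{s+j+1}-h_s+\beta_{s+j+1},\qquad J_j=\sum_{i=1}^j\xi_{s+i}.$$

Let $A=\max_{k\le n}\sum_s\|Y_k\|^2$. Since $\|a_j\|\le2\nu r$,

$$|Z_k|\le\frac\nu n\sum_{j<n}\|Y_j\|^2+5\nu n^2r^2,\qquad\text{so}\qquad\sum_s|Z_k|\le\nu A+5n^2\Theta .$$

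By (a), $\|e_{t_0}\|\le2nr$. Hence $K(x_t)\le R\|x_t\|\lesssim\Theta$ in the first $n$ rounds of the run. Telescoping gives $\sum_s(K(x_s)-K(x_{s+j}))\lesssim n\Theta$.

Also, $\sum_s\langle h_s,u_{s+j}\rangle\le\mathcal W+2\Theta$. Indeed, replacing $h_s$ by $h_{s+j}$ costs at most $\nu r^2\Lambda$, and the $n$ missing terms cost at most $nRH$. Lemma 1(a) now gives, for all $k\le n$,

$$\tfrac12\sum_s\|Y_k\|^2\le\tbinom k2\mathcal W+\nu A+O(n^2\Theta).$$

If $\mathcal W\ge0$, this yields $A\lesssim n^2(\mathcal W+\Theta)$. If $\mathcal W<0$, it yields $A\lesssim n^2\Theta$, and then the case $k=n$ gives $-\mathcal W\lesssim\Theta$. In both cases, $\mathcal W\ge cA/n^2-O(\Theta)$ for an absolute $c>0$.

At each $s$ in the run, either $\|h_s\|>r/4$ or $\|e_s\|>nr$. In either case $\|h_s\|+\|x_s\|/n\ge r/4$. Also $\|U_j\|\le\|Y_j\|+2\nu nr$. Summing Lemma 1(b) gives

$$r^2(\Lambda-n)\lesssim A/n^2+\Theta .$$

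Hence $\mathcal W\ge c'r^2\Lambda-O(\Theta)$ for an absolute $c'>0$. For small $\nu$, the term $\nu r^2\Lambda$ in $\Theta$ is absorbed. ∎

We now prove the theorem.

**Step 1: the good event.** By [27], martingale differences with the tails of Assumption 4 satisfy

$$\Pr\Big(\Big\|\sum_{i\le j}\xi_i\Big\|\ge\sqrt2(1+z)\sigma\sqrt j\Big)\le \mathrm e^{-z^2/3}\qquad(z\ge0).$$

Take a union bound over at most $MT^2$ windows. By the choice of $n$, with probability at least $29/30$ the noise condition of Lemma 2 holds for all workers. The other conditions hold with $h_t=\nabla F(w_t)$ and $\beta_{m,t}=\nabla f_m(w_t)-h_t$, because $\|h_{t+1}-h_t\|\le\eta LR$. Steps 2 and 3 take place on this event.

**Step 2: the virtual iterate.** The server's buffer satisfies $\|\tilde e_t\|\le R$. It is zero in the first variant, and in the second it stays in $[-\gamma,\gamma]^d$ by induction. We subtract only the buffers that are not overloaded:

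$$\hat w_t=w_t-\eta\tilde e_t-\frac\eta M\sum_m(1-I_{m,t})e_{m,t},\qquad\hat h_t=\nabla F(\hat w_t).$$

By Lemma 2(a), $\|\hat h_t-h_t\|\le\omega:=3\eta Lnr\le3\nu r/\kappa^3$.

Let $\pi_t$ be the fraction of workers with $I_{m,t}=0$, and let $\chi_t$ be the fraction with $I_{m,t}\ne I_{m,t+1}$. Put $\bar\xi_t=\frac1M\sum_m(1-I_{m,t})\xi_{m,t}$, and define $\bar\beta_t$ likewise. Then

$$\frac{\hat w_t-\hat w_{t+1}}\eta=\pi_th_t+\bar\beta_t+\bar\xi_t+\frac1M\sum_m\big[I_{m,t}u_{m,t}+(I_{m,t}-I_{m,t+1})e_{m,t+1}\big].$$

We use three facts.

- Since $\sum_m\beta_{m,t}=0$, we have $\|\bar\beta_t\|\le\nu r(1-\pi_t)$.
- If $\|h_t\|>r/2$, all workers are overloaded, so $\bar\beta_t=0$.
- When worker $m$ switches, $\|h_t\|\le r/2$ and $\|e_{m,t+1}\|\le2nr$.

Smoothness at $\hat w_t$ therefore gives

$$\begin{aligned}\frac{F(\hat w_t)-F(\hat w_{t+1})}\eta\ge{}&\frac{\pi_t\|h_t\|^2}4+\frac1M\sum_mI_{m,t}\langle h_t,u_{m,t}\rangle+\langle\hat h_t,\bar\xi_t\rangle\\&-O\big(\omega^2+\eta L\|\bar\xi_t\|^2+\nu r^2(1-\pi_t)+nr^2\chi_t\big).\end{aligned}\tag{9}$$

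**Step 3: summing over periods.** Sum (9) over $t<T$, and apply Lemma 2(b) to each overloaded run. Before averaging over workers, a run and its two switches have a fixed cost $O(nR^2)$. A run starting at time $0$ costs a further $O(nR\|h_0\|)$.

In a completed run, $\|h_t\|$ falls from above $r/2$ to at most $r/4$. Its length $\Lambda$ is thus at least $n\kappa^2/(4\nu)$, so $nR^2\le4\nu r^2\Lambda$. For small $\nu$, its fixed cost is absorbed by the gain $c_1r^2\Lambda$. Each worker has at most one unfinished run. Finally, $nR\|h_0\|\le nR\sqrt{2L\Delta}\le\Delta/\eta+nR^2$. We obtain

$$\sum_{t<T}\Big[\frac{\pi_t\|h_t\|^2}4+\frac{c_1r^2(1-\pi_t)}2\Big]\le-\sum_{t<T}\langle\hat h_t,\bar\xi_t\rangle+O\Big(\frac\Delta\eta+nR^2+T\omega^2+\eta L\sum_{t<T}\|\bar\xi_t\|^2\Big).\tag{10}$$

**Step 4: the averaged noise.** The quantities $I_{m,t}$ and $\hat h_t$ are defined on the whole probability space and are $\mathcal F_t$-measurable. So $\bar\xi_t$ is a martingale difference with $\mathbb E[\|\bar\xi_t\|^2\mid\mathcal F_t]\le\pi_t\sigma^2/M$. By Markov's inequality, $\sum_t\|\bar\xi_t\|^2\le30T\sigma^2/M$ with probability at least $29/30$.

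The Dubins–Savage inequality [28] states that a martingale $X$ started at zero, with cumulative conditional variance $Q$, satisfies

$$\Pr(\exists t:X_t\ge a+a'Q_t)\le\frac1{1+aa'}\qquad(a,a'>0).$$

Take $a'=M/(16\sigma^2)$ and $a=29/a'$. With probability at least $29/30$,

$$-\sum_{t<T}\langle\hat h_t,\bar\xi_t\rangle\le\frac1{16}\sum_{t<T}\pi_t\|\hat h_t\|^2+O(\sigma^2/M).$$

Insert both bounds into (10), using $\|\hat h_t\|^2\le2\|h_t\|^2+2\omega^2$ and $\sigma^2\le nR^2$. The theorem follows because

$$\pi_t\|h_t\|^2+(1-\pi_t)r^2\ge\min\{\|h_t\|,r\}^2 .\qquad∎$$

## References

[1] R. Jin, Y. Huang, X. He, H. Dai, T. Wu. Stochastic-Sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940.

[2] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[3] N. Strom. Scalable distributed DNN training using commodity GPU cloud computing. Interspeech, 2015.

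[4] S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[5] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[6] S. Stich, S. P. Karimireddy. The error-feedback framework. JMLR, 2020.

[7] H. Tang et al. DoubleSqueeze: parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.

[8] A. Sahu et al. Rethinking gradient sparsification as total error minimization. NeurIPS, 2021.

[9] H. Wang, M. Liwang, Y. Hong, K. H. Johansson, X. Yi. Unified communication compression beyond global error bounds for distributed nonconvex optimization. arXiv:2604.10615.

[10] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.

[11] M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.

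[12] B. Elesedy, M. Hutter. U-Clip: on-average unbiased stochastic gradient clipping. arXiv, 2023.

[13] X. Zhang, Z. Bu, Z. S. Wu, M. Hong. Differentially private SGD without clipping bias: an error-feedback approach. ICLR, 2024.

[14] S. Khirirat et al. Clip21: error feedback for gradient clipping. arXiv, 2023.

[15] R. Islamov et al. Byzantine-robust and differentially private federated optimization under weaker assumptions. arXiv:2603.23472.

[16] C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet. Hamiltonian descent methods. arXiv, 2018.

[17] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. ICLR, 2024.

[18] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.

[19] M. Safonov, V. Kulkarni. Zames–Falb multipliers for MIMO nonlinearities. Int. J. Robust Nonlinear Control, 2000.

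[20] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program., 2021.

[21] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. IEEE Trans. Autom. Control, 1992.

[22] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[23] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[24] J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.

[25] Z. Liu, Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. ICLR, 2025.

[26] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

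[27] A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

[28] L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. PNAS, 1965.
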